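# Sharp Bounds on the Causal Effect of Nonrecursive Control Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

When the distribution of some variables is known under every constant value of a treatment, we consider what can be concluded about a control plan that feeds these variables back into the treatment. A linear structural equation model gives a single answer. Without linearity there is a range of answers, even when the data are exactly those of a linear Gaussian model. We determine this range. Under the stable condition alone, the possible equilibrium distributions are described by one identity and two density bounds. When the unit-level effects are bounded and two variables are used for control, two extremal models bound the response under all monotone plans simultaneously. For linear Gaussian data, the results give explicit sharp intervals for the causal effects on the mean and the variance.

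## 1 INTRODUCTION

In many practical studies, a treatment is adjusted according to variables that the treatment itself affects. For example, a dose is adjusted according to a blood measurement in order to control a clinical response. Such a plan creates a feedback loop, and its effect is a property of the resulting equilibrium.

Kuroki and Cai (2007) called these plans nonrecursive. They derived the mean and the variance of the response in linear structural equation models, and Kuroki (2017) extended the formulas to counterfactual queries. In a linear model, all units react to the treatment in the same way. Experiments that assign one treatment value to each unit cannot verify this. Thus, it is natural to ask how far the true effect of a stable plan can be from the linear formulas when all such experiments agree with the linear model.

The nonparametric theory of plans (Pearl and Robins, 1995; Tian, 2008) does not allow a treatment to depend on its descendants. For cyclic models, Forré and Mooij (2019) studied the identification of interventions that fix values. Dadgostari and Nazemi (2026) showed that finitely many experiments need not determine an equilibrium counterfactual, and studied the remaining range of values in models with independent scalar disturbances.

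On the other hand, Heckman et al. (1997) and Fan and Park (2010) bounded functionals of two potential outcomes with known marginals. An equilibrium, however, depends on a whole curve of potential outcomes. The closest ideas are due to Hoderlein and Mammen (2007), who identified the conditional mean slope of a scalar curve, and Kasy (2022), who observed that for vector curves the data determine only the divergence of a flow. To our knowledge, sharp bounds on the effect of a nonrecursive plan have not been given.

In this paper, we first find all equilibrium distributions allowed by the data and the stable condition (Theorem 1). Next, we solve the same problem under a convex bound on the unit-level effects (Theorem 2), and construct extremal models that do not depend on the plan (Theorem 3). Finally, we answer the question above in explicit form (Theorem 4). An example shows that a stable plan which reduces the variance in the linear model may in fact increase it.

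## 2 PRELIMINARIES

### 2.1 NONPARAMETRIC STRUCTURAL EQUATION MODEL

Let $X$ be a real treatment variable, and let $\boldsymbol F$ be a vector of $d$ variables that $X$ may affect. Its first component $Y$ is the response. We assume that the structural equations have a unique solution under each intervention $\mathrm{set}(X=x)$, and write $\boldsymbol F(x)$ for the resulting value. A dot denotes differentiation in $x$, a prime denotes transposition, and $\nabla$ acts on the argument $\boldsymbol f\in\mathbb R^d$.

**DEFINITION (COMPATIBLE MODEL)**

A model is a random locally Lipschitz curve $x\mapsto\boldsymbol F(x)$. Its derivative $\dot{\boldsymbol F}(x)$ is called the unit effect. The model is compatible with data $(P_x)_{x\in\mathbb R}$ if $\boldsymbol F(x)$ has distribution $P_x$ for every $x$. □

Every such curve comes from structural equations, since the curve itself can serve as a common disturbance. Thus, confounding among the components of $\boldsymbol F$ is unrestricted. We assume that the data come from some model, so that $P_x$ is weakly continuous in $x$, and put $\Pi(dx,d\boldsymbol f)=P_x(d\boldsymbol f)\,dx$.

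The following superposition principle will be used to construct models.

**LEMMA 1 (Ambrosio et al., 2008, Theorem 8.2.1)**

Let $(P_x)$ be weakly continuous. Let $\boldsymbol\nu(x,\boldsymbol f)$ be a Borel vector field, bounded on each strip $|x|\le n$, such that

$$\int(\eta_x+\boldsymbol\nu'\nabla\eta)\,d\Pi=0\qquad\text{for all }\eta\in C_c^\infty(\mathbb R^{1+d}).\tag{1}$$

Then some compatible model satisfies $\dot{\boldsymbol F}(x)=\boldsymbol\nu(x,\boldsymbol F(x))$ for almost every $x$. □

The cited theorem concerns a bounded interval. The version above follows by joining the curves on the intervals $[n,n+1]$, conditionally independently given their endpoints.

### 2.2 STABLE CONDITION

A control plan replaces the equation of $X$ by $X=h(\boldsymbol F)$, where $h$ is continuously differentiable. We call $\frac{d}{dx}h(\boldsymbol F(x))$ the gain of a unit. For a linear plan with coefficient vector $\boldsymbol a$ in a linear model with total effects $\boldsymbol\gamma$, the gain is $\boldsymbol a'\boldsymbol\gamma$. The stable condition used by Kuroki and Cai (2007) is $|\boldsymbol a'\boldsymbol\gamma|<1$. We consider the condition

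$$g_-\le\frac{d}{dx}h(\boldsymbol F(x))\le g_+<1\tag{2}$$

for every unit and almost every $x$, where $g_-$ and $g_+$ are constants. If also $g_->-1$, repeated adjustment $x\leftarrow h(\boldsymbol F(x))$ converges. Our results allow any finite $g_-$.

Under (2), the function $x-h(\boldsymbol F(x))$ is strictly increasing and has a unique zero $X^*$. The equilibrium is $\boldsymbol F^*=\boldsymbol F(X^*)$, with response $Y^*$. Moreover,

$$x<X^*\iff x<h(\boldsymbol F(x)).\tag{3}$$

Hence the distribution function of $X^*$ is determined by the data:

$$G(x):=\Pr(X^*\le x)=P_x\{\boldsymbol f:h(\boldsymbol f)\le x\}.\tag{4}$$

## 3 BOUNDS ON THE EFFECT OF A CONTROL PLAN

### 3.1 PROBLEM DESCRIPTION

Given the data and a plan, we seek all equilibrium distributions produced by compatible models. In section 3.2, only (2) is assumed. In section 3.3, the unit effect is assumed to lie in a compact convex set $K$. Such a set arises, for example, when $d$ linear plans with linearly independent coefficient vectors are known to be stable. Covariates unaffected by $X$ are handled by conditioning, and appear in section 3.4.

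### 3.2 BOUNDED GAIN

Suppose that $Z=h(\boldsymbol F)$ can be taken as the second coordinate of $\boldsymbol F$, so that the plan is $X=Z$. For a linear plan, this is possible whenever the plan uses some variable other than $Y$. Let $p_x(y,z)$ be the density of $(Y,Z)$ under $P_x$, and let $\zeta(x,u)$ be the $u$-quantile of $Z$.

The ranks of $\boldsymbol f$ under $P_x$ are the values of the successive conditional distribution functions: first that of $Z$, next that of $Y$ given $Z$, and then those of the remaining coordinates. We call the data regular if

* the map $(x,\boldsymbol f)\mapsto(x,\text{ranks})$ is a $C^2$ diffeomorphism of $\mathbb R^{1+d}$ onto $\mathbb R\times(0,1)^d$, and
* $g_-<\zeta_x<g_+$ everywhere.

The weak inequalities $g_-\le\zeta_x\le g_+$ already follow from (2).

**THEOREM 1**

For regular data, a distribution of $(X^*,Y^*)$ is produced by a compatible model satisfying (2) if and only if it has a density $q$ such that, almost everywhere,

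$$(1-g_+)\,p_x(y,x)\le q(x,y)\le(1-g_-)\,p_x(y,x),\qquad\int q(x,y)\,dy=\dot G(x).\tag{5}$$

□

**PROOF: NECESSITY**

The identity follows from (4). For the inequalities, we use the argument behind Rice's formula (see Azaïs and Wschebor, 2009). Put $S(x)=x-Z(x)$, and let $\eta\ge0$ be continuous with compact support. As $\delta\downarrow0$,

$$\frac1{2\delta}\int\eta(x,Y(x))\,1\{|S(x)|<\delta\}\,\dot S(x)\,dx\longrightarrow\eta(X^*,Y^*).$$

The left side is at most $\sup\eta$, so the expectations also converge. If $\dot S$ is replaced by 1, the expectation of the left side tends to $\iint\eta(x,y)p_x(y,x)\,dy\,dx$, since $p$ is continuous. As $1-g_+\le\dot S\le1-g_-$, the density exists and satisfies (5).

**PROOF: SUFFICIENCY**

We move the first two ranks $(u,v)$ by a flow that preserves their uniform distribution. Put

$$\Delta=g_+-g_-,\qquad\alpha(x,u)=\frac{g_+-\zeta_x(x,u)}{\Delta}\in(0,1),\qquad\alpha_0(x)=\alpha(x,G(x)).$$

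Since $\zeta(x,G(x))=x$, we have

$$\dot G(x)=\frac{1-g_++\Delta\alpha_0(x)}{\zeta_u(x,G(x))}.\tag{6}$$

Let $q$ satisfy (5), and replace $y$ by its rank $v$ given $Z=x$. The density of $Z$ at $x$ is $1/\zeta_u(x,G(x))$. Hence, in the coordinates $(x,v)$, the density $q$ becomes

$$\frac{1-g_++\Delta\theta(x,v)}{\zeta_u(x,G(x))},\qquad\text{where }0\le\theta\le1,\quad\int_0^1\theta(x,v)\,dv=\alpha_0(x).\tag{7}$$

After a change on a null set, $\theta$ is Borel and these conditions hold everywhere.

Choose a $C^1$ function $\chi(x,u)\in[0,1]$ that equals 1 at $u=G(x)$ and vanishes unless $G(x)/2<u<(1+G(x))/2$. Define

$$m=\chi\min\left\{\frac{\alpha}{\alpha_0},\frac{1-\alpha}{1-\alpha_0}\right\},\qquad\psi(x,u,v)=\frac{\Delta\,m(x,u)}{\zeta_u(x,u)}\int_0^v\{\theta(x,t)-\alpha_0(x)\}\,dt.$$

The function $\psi$ is Lipschitz in $(u,v)$, uniformly for bounded $x$, and vanishes on the boundary of the unit square. Therefore the field $(-\psi_v,\psi_u)$, extended by zero, satisfies (1) for the uniform distribution on the square. Lemma 1 gives a curve $(U(x),V(x))$ that is uniform for every $x$ and satisfies

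$$\dot U=-\frac{\Delta m(\theta-\alpha_0)}{\zeta_u},\qquad\dot V=\psi_u.$$

For bounded $x$, the field vanishes near $u=0$ and $u=1$, and $|\psi_u|\le C\min(v,1-v)$. Thus the curve never leaves the open square.

Take the remaining ranks to be uniform, independent and constant in $x$, and invert the rank map. This gives a compatible model. Its gain is

$$\zeta_x+\zeta_u\dot U=g_+-\Delta\{\alpha+m(\theta-\alpha_0)\}.$$

By the definition of $m$, the expression in braces lies in $[0,1]$, so (2) holds.

It remains to compute the equilibrium. By (3), $x<X^*$ if and only if $U(x)>G(x)$. For $\eta\in C_c^\infty(\mathbb R\times(0,1))$, integrating the derivative of $\eta(x,V(x))$ up to $X^*$ gives

$$\begin{aligned}E\eta(X^*,V(X^*))&=\iint\int_{G(x)}^1(\eta_x+\eta_v\psi_u)\,du\,dv\,dx\\&=\iint\{(1-G(x))\eta_x-\eta_v\,\psi(x,G(x),v)\}\,dv\,dx\\&=\iint\eta\,\{\dot G(x)+\psi_v(x,G(x),v)\}\,dv\,dx.\end{aligned}$$

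Since $m(x,G(x))=1$, equation (6) shows that the last expression in braces equals (7). □

Theorem 1 says that feedback acts as a selection mechanism. Among the units with $Z(x)=x$, those with a low gain receive more weight at equilibrium. The constraints (5) have the form that Tan (2006) postulated for sensitivity analysis, whereas here they are derived from stability. As in that setting (Dorn and Guo, 2023), an expectation is maximized by placing the largest weight above a conditional quantile.

### 3.3 BOUNDED UNIT EFFECTS

Let $K\subset\mathbb R^d$ be compact and convex, and put $H_K(\boldsymbol\xi)=\max_{\boldsymbol k\in K}\boldsymbol k'\boldsymbol\xi$. Let $\mathcal M_K$ be the class of compatible models with $\dot{\boldsymbol F}\in K$. We call a plan admissible if $\sup_{\boldsymbol f}H_K(\nabla h(\boldsymbol f))<1$, which ensures (3). The data need not be regular in this section, and need not have densities.

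The mean effect of a model is

$$\boldsymbol\nu(x,\boldsymbol f)=E\{\dot{\boldsymbol F}(x)\mid\boldsymbol F(x)=\boldsymbol f\}.$$

It is defined $\Pi$-almost everywhere and lies in $K$. Put $\Omega=\{(x,\boldsymbol f):x<h(\boldsymbol f)\}$. Let $\eta$ be smooth, have bounded first derivatives, and vanish for large $|x|$. Integrating the derivative of $\eta(x,\boldsymbol F(x))$ on either side of $X^*$ and using (3), we obtain

$$E\eta(X^*,\boldsymbol F^*)=\int_\Omega(\eta_x+\boldsymbol\nu'\nabla\eta)\,d\Pi=-\int_{\Omega^c}(\eta_x+\boldsymbol\nu'\nabla\eta)\,d\Pi.\tag{8}$$

In particular, the mean effect satisfies (1), and together with the data it determines the equilibrium distribution.

**THEOREM 2**

For an admissible plan, a probability distribution $Q$ is the distribution of $(X^*,\boldsymbol F^*)$ in some model of $\mathcal M_K$ if and only if, for all $\eta\in C_c^\infty(\mathbb R^{1+d})$,

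$$-\int_{\Omega^c}\{\eta_x+H_K(\nabla\eta)\}\,d\Pi\ \le\ \int\eta\,dQ\ \le\ \int_\Omega\{\eta_x+H_K(\nabla\eta)\}\,d\Pi.\tag{9}$$

□

**PROOF**

Necessity follows from (8). Conversely, consider the linear functional

$$\nabla\eta\longmapsto\int\eta\,dQ-\int_\Omega\eta_x\,d\Pi$$

on the subspace of gradients in $L^1(\Omega,\Pi;\mathbb R^d)$. The upper inequality in (9), applied to $\pm\eta$, shows that it is well defined and dominated by the continuous sublinear functional $\boldsymbol\xi\mapsto\int_\Omega H_K(\boldsymbol\xi)\,d\Pi$.

By the Hahn–Banach theorem it has a dominated extension, represented by a bounded field $\boldsymbol\nu$ on $\Omega$. Domination gives $\boldsymbol\nu'\boldsymbol\xi\le H_K(\boldsymbol\xi)$ almost everywhere for every rational vector $\boldsymbol\xi$. Hence $\boldsymbol\nu\in K$, and

$$\int\eta\,dQ=\int_\Omega(\eta_x+\boldsymbol\nu'\nabla\eta)\,d\Pi.$$

The lower inequality similarly gives $\boldsymbol\nu\in K$ on $\Omega^c$, with $-Q$ in place of $Q$. The sum of the two identities is (1). Lemma 1 gives a model in $\mathcal M_K$ with mean effect $\boldsymbol\nu$, and by (8) its equilibrium distribution is $Q$. □

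This argument is a form of continuous max-flow duality (Strang, 1983). The model attaining a bound may depend on the plan and on the quantity being bounded. We next show that, for two variables, one pair of models suffices for all monotone plans and monotone quantities. The idea comes from planar networks, where flows have potentials that form a lattice and can be computed from shortest paths (Hassin, 1981; Khuller et al., 1993). We need the following form of Sobolev's inequality.

**LEMMA 2 (see Ambrosio et al., 2000, Theorem 3.47)**

If the distributional gradient of $\psi$ on $\mathbb R^2$ is a finite vector measure, then, after subtracting a constant, $\psi\in L^2(\mathbb R^2)$ and $\|\psi\|_2\le C|\nabla\psi|(\mathbb R^2)$, where $C$ is an absolute constant. □

Now let $\boldsymbol F=(Y,Z)$, where $Z$ is any second variable, and suppose that $\mathcal M_K$ is nonempty. Fix one of its models, with mean effect $\boldsymbol\nu^0$. Write $(k_1,k_2)^\perp=(k_2,-k_1)$, and put

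$$c(x,\boldsymbol f;\boldsymbol\xi)=\max_{\boldsymbol k\in K}\boldsymbol\xi'\{\boldsymbol k-\boldsymbol\nu^0(x,\boldsymbol f)\}^\perp\ \ge0.$$

**THEOREM 3**

(i) There are two models in $\mathcal M_K$, denoted by $+$ and $-$, such that

$$\Pr\nolimits_-(X^*\in B,\,Y^*>y)\le\Pr(X^*\in B,\,Y^*>y)\le\Pr\nolimits_+(X^*\in B,\,Y^*>y)\tag{10}$$

for every model in $\mathcal M_K$, every admissible plan $h(y,z)$ that is nondecreasing in $z$, every Borel set $B$ and every $y$. For plans nonincreasing in $z$, the inequalities are reversed.

(ii) Suppose that $P_x$ has a density $p_x(\boldsymbol f)$, and that $p$ and $\boldsymbol\nu^0$ are jointly continuous. Give a polygonal path $\Gamma$ the cost $\int p_x(\Gamma)\,c(x,\Gamma;d\Gamma)$. Let $D_R(x,\boldsymbol f)$ be the infimum of the costs of paths from $\{|\cdot|\ge R\}$ to $\boldsymbol f$. Then the mean effect $\boldsymbol\nu^+$ of the model $+$ is given by

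$$p_x(\boldsymbol\nu^+-\boldsymbol\nu^0)^\perp=\nabla\psi^+,\qquad\psi^+=\lim_{R\to\infty}D_R.$$

For the model $-$, the potential $\psi^-$ is minus the corresponding limit for paths from $\boldsymbol f$ to $\{|\cdot|\ge R\}$. □

**PROOF: CONSTRUCTION**

Let $\Psi$ be the set of measurable functions $\psi(x,\boldsymbol f)$ such that, for almost every $x$, we have $\psi(x,\cdot)\in L^2(\mathbb R^2)$ and

$$\boldsymbol\xi'\nabla\psi\le c(x,\cdot\,;\boldsymbol\xi)P_x\qquad\text{for all }\boldsymbol\xi\in\mathbb R^2\tag{11}$$

in the sense of distributions. By applying (11) to $\pm\boldsymbol\xi$ and using the Radon–Nikodym theorem, we see that it is equivalent to

$$\nabla\psi=(\boldsymbol\nu-\boldsymbol\nu^0)^\perp P_x\qquad\text{for some field }\boldsymbol\nu\in K.\tag{12}$$

Lemma 2 then gives $\|\psi(x,\cdot)\|_2\le C\operatorname{diam}K$.

The elements of $\Psi$ correspond to the mean effects of models in $\mathcal M_K$. Given $\psi$, we obtain a jointly Borel $\boldsymbol\nu$ by taking the Radon–Nikodym derivative with respect to $\Pi$. The measure $(\boldsymbol\nu-\boldsymbol\nu^0)P_x=(-\psi_z,\psi_y)$ has zero divergence. Thus $\boldsymbol\nu$ satisfies (1), and Lemma 1 applies.

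Conversely, let $\boldsymbol\nu$ be a mean effect. Subtracting the two equations (1) shows that $(\boldsymbol\nu-\boldsymbol\nu^0)^\perp P_x$ has zero curl for almost every $x$. By Lemma 2, it is the gradient of a unique function $\psi(x,\cdot)\in L^2$. The integral of this function against a derivative of a test function is measurable in $x$. Such derivatives span a dense subspace of $L^2$, so $\psi$ has a jointly measurable version.

Next, $\Psi$ is closed under the maximum of two elements. Indeed, mollify both elements in $\boldsymbol f$. The resulting smooth functions satisfy (11) with the same mollified right side. So does their maximum, whose gradient is almost everywhere one of the two gradients. Removing the mollification gives (11).

The $L^2$ bound shows that $\Psi$ is also closed under increasing limits. Since the essential supremum of a family closed under maxima is the limit of an increasing sequence in the family, $\Psi$ has a greatest element $\psi^+$. Similarly, it has a least element $\psi^-$. Let $+$ and $-$ be corresponding models. They do not depend on the plan.

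**PROOF: COMPARISON**

Consider two models whose potentials satisfy $\omega=\psi^1-\psi^2\ge0$. Let $\eta(x,y)$ be as in (8), with $\eta_y\ge0$. By (8) and (12),

$$E_1\eta(X^*,Y^*)-E_2\eta(X^*,Y^*)=-\int dx\int\eta_y\,1\{h>x\}\,d(\partial_z\omega).\tag{13}$$

Replace the indicator by $\chi(h-x)$, where $\chi$ is smooth and nondecreasing with values in $[0,1]$. Also insert a smooth compactly supported cutoff $\kappa(\boldsymbol f/R)\in[0,1]$ that equals 1 for $|\boldsymbol f|\le R$. After integration by parts, the inner integral, with its minus sign, becomes

$$\int\omega\,\eta_y\,\partial_z\{\chi(h-x)\}\,\kappa(\boldsymbol f/R)\,d\boldsymbol f+\int\omega\,\eta_y\,\chi(h-x)\,\partial_z\{\kappa(\boldsymbol f/R)\}\,d\boldsymbol f.$$

The first term is nonnegative if $h_z\ge0$. The second is bounded in absolute value by a constant times $\|\omega\|_{L^2(|\boldsymbol f|>R)}$, which tends to zero.

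Let $R\to\infty$, and then let $\chi\to1_{(0,\infty)}$ pointwise. Dominated convergence shows that (13) is nonnegative. Taking $\eta$ to be the product of a nonnegative test function of $x$ and a smoothed step function of $y$, and passing to limits, gives (10). If $h_z\le0$, the sign is reversed.

**PROOF: THE PATH FORMULA**

The function $D_R$ is measurable, Lipschitz in $\boldsymbol f$, and zero for $|\boldsymbol f|\ge R$. Appending a short segment to a path shows that it satisfies (11). Hence $D_R\le\psi^+$. Moreover, $D_R$ increases with $R$.

Conversely, $\psi^+$ is locally Lipschitz in $\boldsymbol f$ by (12). By mollifying (11), we see that its increase along any path is at most the cost of the path. Since $|\psi^+|^2+|\nabla\psi^+|$ is integrable on the plane, there are circles of radii $R_n\to\infty$ on which $\psi^+$ tends to zero uniformly. A path from $\{|\cdot|\ge R_n\}$ to an interior point meets the circle, and costs are nonnegative. Therefore $\psi^+\le D_{R_n}+o(1)$. The argument for $\psi^-$ is the same. □

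### 3.4 LINEAR GAUSSIAN DATA

We now return to the setting of Kuroki and Cai (2007). Let $\boldsymbol W$ be a normal vector of covariates that $X$ does not affect. Suppose that the data are

$$\boldsymbol F(x)\mid\boldsymbol W\ \sim\ N(\boldsymbol m+B\boldsymbol W+\boldsymbol\gamma x,\ \Sigma),\tag{14}$$

where $\Sigma$ is positive definite, and consider the plan

$$X=x_0+\boldsymbol a'\boldsymbol F+\boldsymbol b'\boldsymbol W,\qquad\boldsymbol a\ne\boldsymbol0,\quad g=\boldsymbol a'\boldsymbol\gamma<1.$$

The linear model is the compatible model with $\dot{\boldsymbol F}=\boldsymbol\gamma$ for every unit. Let $E_0$ denote expectation in that model, and let $\mu_0$ and $\sigma_0^2$ be the mean and the variance of $Y^*$ in it. Put

$$s^2=\Sigma_{11}-\frac{\{(\Sigma\boldsymbol a)_1\}^2}{\boldsymbol a'\Sigma\boldsymbol a},$$

which is the residual variance of $Y$ given $\boldsymbol a'\boldsymbol F$ and $\boldsymbol W$ in (14).

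If $s=0$, then $Y^*$ is a fixed function of $(X^*,\boldsymbol W)$, and (4) shows that the linear formulas are exact. Assume that $s>0$. Let $Q(t;r)$ be the $t$-quantile of $(r+sN)^2$ for a standard normal $N$, and let $\bar Q(t)$ be its average over $r\sim N(0,\sigma_0^2-s^2)$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**THEOREM 4**

Let $g_-<g<g_+<1$, and put

$$D=\frac{g_+-g_-}{1-g},\qquad\alpha=\frac{g_+-g}{g_+-g_-}.$$

(i) Over all models compatible with (14) and satisfying (2), the mean of $Y^*$ fills the closed interval with endpoints

$$\mu_0\pm sD\,\varphi(\Phi^{-1}(\alpha)),\tag{15}$$

and the variance of $Y^*$ fills the interval

$$\left[(1-D\alpha)\sigma_0^2+D\int_0^\alpha\bar Q(t)\,dt,\quad(1-D\alpha)\sigma_0^2+D\int_{1-\alpha}^1\bar Q(t)\,dt\right].\tag{16}$$

(ii) Fix $\boldsymbol a$ and a target value $\tau$, and suppose that $\gamma_1\ne0$. Any $(x_0,\boldsymbol b)$ that minimizes $E_0(Y^*-\tau)^2$ also minimizes the largest value of $E(Y^*-\tau)^2$ over these models.

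(iii) Suppose, instead of (2), that $(\dot{\boldsymbol F}-\boldsymbol\gamma)'\Sigma^{-1}(\dot{\boldsymbol F}-\boldsymbol\gamma)\le L^2$, where

$$\lambda:=\frac{L\sqrt{\boldsymbol a'\Sigma\boldsymbol a}}{1-g}<1.$$

Then, in every dimension $d\ge2$, the mean of $Y^*$ fills the closed interval with endpoints

$$\mu_0\pm s\lambda\sqrt{\pi/8}.\tag{17}$$

□

**PROOF: THE MEAN**

In the linear model, given $\boldsymbol W$, the treatment $X^*$ is an invertible affine function of $\boldsymbol a'\boldsymbol F(0)$. Therefore

$$Y^*=M+sN,\qquad M=E_0(Y^*\mid X^*,\boldsymbol W)\sim N(\mu_0,\sigma_0^2-s^2),$$

where $N$ is standard normal and independent of $(X^*,\boldsymbol W)$.

Given $\boldsymbol W$, the data are regular with $\zeta_x=g$, and the linear model has equilibrium density $(1-g)p_x(y,x)$. By Theorem 1, the possible distributions of $(X^*,Y^*,\boldsymbol W)$ are those whose density relative to the linear model is

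$$1+D(\theta-\alpha),\qquad0\le\theta\le1,\quad E_0(\theta\mid X^*,\boldsymbol W)=\alpha.\tag{18}$$

To carry out the construction for all values of $\boldsymbol W$ together, we partition its range into bounded sets, and apply Lemma 1 on each set with $\boldsymbol W$ as additional coordinates of zero velocity.

Under (18), the mean is $\mu_0+sD\,E_0(\theta N)$. It is extreme when $\theta$ is the indicator of the upper or lower $\alpha$-tail of $N$. This gives (15). Mixtures of models give the intermediate values, here and below.

**PROOF: THE VARIANCE**

Given $(X^*,\boldsymbol W)$, the extremes of $E(Y^*-\tau)^2$ are obtained when $\theta$ selects the lowest or highest fraction $\alpha$ of the values of $(M-\tau+sN)^2$. The two extremes are

$$(1-D\alpha)E_0\{(M-\tau)^2+s^2\}+D\,E_0\int_IQ(t;M-\tau)\,dt,\tag{19}$$

with $I=[0,\alpha]$ and $I=[1-\alpha,1]$, respectively. Note that $1-D\alpha>0$, and that $Q(t;r)$ increases with $|r|$. Thus both extremes are expectations of increasing functions of $|M-\tau|$. Since $M$ is normal, $|M-\tau|$ is stochastically smallest at $\tau=\mu_0$.

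The variance of $Y^*$ is at most $E(Y^*-\mu_0)^2$, which gives the upper bound in (16). It equals $E(Y^*-\tau)^2$ for $\tau=EY^*$, which gives the lower bound. For $\tau=\mu_0$, the extremal weights are invariant under $(M-\mu_0,N)\mapsto-(M-\mu_0,N)$. They therefore preserve the mean, and both bounds are attained.

For (ii), the choice of $(x_0,\boldsymbol b)$ affects (19) only through the normal distribution of $M$. A choice that is optimal in the linear model gives $M$ the mean $\tau$ and the smallest possible variance. It therefore makes $|M-\tau|$ stochastically smallest.

**PROOF: BOUNDED UNIT EFFECTS**

Condition on $\boldsymbol W$, and put $\boldsymbol e(x)=\boldsymbol F(x)-\boldsymbol m-B\boldsymbol W-\boldsymbol\gamma x$. Choose orthonormal coordinates $R_1,\ldots,R_d$ for $\Sigma^{-1/2}\boldsymbol e$ such that

$$\boldsymbol a'\boldsymbol e=\sqrt{\boldsymbol a'\Sigma\boldsymbol a}\;R_2,\qquad e_1=sR_1+(\text{a constant})\,R_2.$$

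The equilibrium equation becomes $X=x_1+\beta R_2$, where $x_1$ is constant and $\beta=\sqrt{\boldsymbol a'\Sigma\boldsymbol a}/(1-g)$. In every model, $Y^*=M+sR_1^*$, where $M$ is the same function of $(X^*,\boldsymbol W)$ as above.

The planar curve $(R_1,R_2)$ has standard normal marginals and speed at most $L$. Conversely, every such curve extends to an allowed model by taking the other coordinates independent and constant in $x$.

Apply Theorem 3 with $\boldsymbol\nu^0=\boldsymbol0$ and $c=L|\boldsymbol\xi|$. The density is radial, so radial paths are cheapest. Hence

$$\psi^\pm(\boldsymbol r)=\pm\frac L{2\pi}\int_{|\boldsymbol r|}^\infty e^{-t^2/2}\,dt,\qquad\boldsymbol\nu^\pm(\boldsymbol r)=\pm\frac L{|\boldsymbol r|}(r_2,-r_1).$$

These are the mean effects of motion around circles at speed $L$. A unit of radius $\rho$ has angle $\vartheta_0\mp Lx/\rho$, where $\vartheta_0$ is uniform and independent of $\rho$. Its equilibrium angle $\vartheta$ satisfies Kepler's equation

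$$\vartheta\pm\lambda\sin\vartheta=\vartheta_0\mp Lx_1/\rho.$$

Given $\rho$, the right side is uniform modulo $2\pi$, so $\vartheta$ has density $(1\pm\lambda\cos\vartheta)/(2\pi)$. Thus

$$E_\pm R_1^*=\pm\frac\lambda2E\rho=\pm\lambda\sqrt{\pi/8},$$

and (17) follows from (10). □

Some consequences of these formulas deserve comment.

First, both halves of the stable condition have a role. The upper bound on the gain gives a unique equilibrium, but does not bound its mean: the interval (15) expands to the whole line as $g_-\to-\infty$. In contrast, letting $g_\pm\to\pm1$ shows that the supremum of the error over all stable models is finite. For $|g|<1$,

$$\sup|EY^*-\mu_0|=s\,\frac{\varphi(\Phi^{-1}(\alpha))}{\alpha},\qquad\alpha=\frac{1-g}2.$$

This bound contains no sensitivity parameter.

Second, the assumption in (iii) confines the gain to the interval $g\pm\lambda(1-g)$. With this information alone, (15) has half-width $s\lambda\sqrt{2/\pi}$. Bounding the whole vector of unit effects therefore shortens the interval by exactly the factor $\pi/4$. By (10), the two circular models also give sharp bounds on every quantile of $Y^*$.

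## 4 EXAMPLE

Kuroki and Cai (2007) considered a plan $X=x_0+aY$ for student-faculty contact $X$ and educational aspiration $Y$, and obtained the variance $0.998/(1-0.049a)^2$. This plan has $s=0$. Thus, if $P_x=N(0.049x,\,0.998)$, their value is correct in every stable compatible model, however much the students differ in their reactions.

Next, we consider an artificial example with a second variable $Z$. Under $\mathrm{set}(X=x)$, let $(Y,Z)$ be normal with means $(x,0)$, unit variances and correlation $\varrho$, where $0<|\varrho|<1$. The distribution of $Z$ does not depend on $x$, so $Z$ looks like a covariate in every experiment. A constant plan gives variance 1. In the linear model, the plan $X=-\varrho Z$ gives mean 0 and variance $1-\varrho^2$.

Suppose, however, that $X$ can affect $Z$ in individual units, with gains in $[-\lambda,\lambda]$. Then $g=0$, $D=2\lambda$, $\alpha=1/2$ and $s^2=\sigma_0^2=1-\varrho^2$. With $z_0=\Phi^{-1}(3/4)$, the endpoints of (16) are

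$$(1-\varrho^2)(1\pm c_0\lambda),\qquad c_0=4z_0\varphi(z_0)\approx0.857.$$

Table 1 gives the bounds for $\varrho=0.6$, for which the linear model predicts the variance 0.64.

Table 1. Sharp bounds for the plan $X=-0.6Z$

| $\lambda$ | Mean, from (15) | Variance, from (16) | Mean, from (17) |
|---|---|---|---|
| 0.3 | $\pm0.191$ | $[0.475,\ 0.805]$ | $\pm0.150$ |
| 0.6 | $\pm0.383$ | $[0.311,\ 0.969]$ | $\pm0.301$ |
| 0.9 | $\pm0.574$ | $[0.146,\ 1.134]$ | $\pm0.451$ |

For $\lambda=0.9$, the plan is stable for every unit, and yet it may increase the variance by 13 percent instead of reducing it by 36 percent. In general, the plan reduces the variance in all compatible models, for every $\lambda<1$, if and only if

$$|\varrho|\ge\sqrt{\frac{c_0}{1+c_0}}\approx0.679.$$

If $Z$ were known to be unaffected by $X$ in every unit, any nonzero correlation would suffice.

## 5 DISCUSSION

This paper determined what experiments with constant treatments imply about a nonrecursive control plan. They determine the distribution of the treatment, while the remaining uncertainty about the response is described by Theorems 1 to 3. For linear Gaussian data, the error in the linear formula for the mean is proportional to the residual standard deviation of the response given the control signal and the covariates. The intercept and covariate coefficients that are optimal in the linear model remain optimal in the worst case under (2).

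The bounds are sharp when the distributions $P_x$ are all the available data. They remain valid, but may be improvable, when a path diagram restricts confounding among the variables for control, or when data from another feedback regime are available. For an imperfect plan with an independent disturbance, the bounds apply conditionally on that disturbance. Those of Theorems 3 and 4(iii) remain sharp, because their extremal models do not depend on it.

Two problems remain. Under the assumption of Theorem 4(iii), the possible variances are characterized by Theorem 2, but we have not found a closed form for them. In addition, our arguments use the ordering (3), and so do not cover plans that adjust several treatments at once.
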